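# Change Point Detection with Recurring States in Hadamard Spaces Can Require Exponentially Many Fréchet Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a time series keeps returning to a few states, short segments can be pooled. The `HOP` algorithm of Kostic, Runge and Truong does this in Hadamard spaces, but its consistency is known only when good states are supplied. We determine the worst-case cost of learning them. Consider $T$ independent observations from a fixed number of laws, each used at least a fixed fraction of the time, in segments of length at least $\ell$. Let $\nu$ be the ratio of the Fréchet variance to the squared distance between states. Under a variance condition on differences of squared distances, most of the state path can be recovered in every separable Hadamard space once $T\gtrsim 1+\nu$, and this order is optimal. Our procedure, which takes the model parameters as inputs, evaluates $Te^{O(1+\nu/\ell)}$ distances between weighted Fréchet means of the data. The exponential is unavoidable. Even with two states, any algorithm that sees the data only through such distances can be forced to evaluate $e^{\Omega(\nu/\ell)}/O(\nu^2)$ of them. This holds with exact distances in a space of flags, and with arbitrarily small errors on ill-conditioned positive definite matrices. If learning parity with low noise is hard, no polynomial-time algorithm of any kind succeeds in the space of flags when $\ell$ is a small power of $\nu$. In Hilbert spaces, the same two-state problem is solvable in polynomial time.

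## 1 INTRODUCTION

Many non-Euclidean time series move among a small number of regimes. Muscle covariance matrices repeat along the gait cycle, and epidemic signals alternate between a baseline and an abnormal state. A single visit to a regime may be very noisy, while all its visits together determine it well. For vector data, this observation underlies segmentation with recurrent sources (Gionis and Mannila, 2003) and jump models (Bemporad et al., 2018).

Most change point methods for general metric spaces do not model recurrence (Chen and Zhang, 2015; Dubey and Müller, 2020; Jiang et al., 2024; Zhang et al., 2026). An exception is the `HOP` algorithm of Kostic et al. (2025), which alternates between fitting a path through finitely many states and recomputing their Fréchet means. Its authors prove that the alternation terminates, and that segmentation is consistent for a fixed set of states that is already close to the truth. These results leave open whether such states can be found efficiently.

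In Euclidean spaces there is reason for optimism. A fixed number of clusters can be recovered efficiently when their means are far apart compared with the noise in each direction, even if the total noise is much larger (Giraud and Verzelen, 2019; Ndaoud, 2022). Evidence for computational barriers concerns many clusters (Even et al., 2024) or clusters that are not separated in this sense (Bruna et al., 2021). Moreover, Fréchet means in Hadamard spaces converge at the Euclidean rate without any dimension condition (Escande, 2024; Schötz, 2026; Rico and Schötz, 2026).

In this work, we show that the statistical benefit of pooling extends to Hadamard spaces, but its tractability does not. We consider independent observations and a fixed number of frequently visited states, and we assume that a segment would be easy to classify if the states were known. Let $\ell$ be the minimal segment length and $\nu$ the ratio of the Fréchet variance to the squared separation of the states. Our results are the following.

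1. A series of length $T\gtrsim 1+\nu$ suffices to recover most of the path, even if $\ell$ is far smaller than $\nu$ (Theorem 1). This order is necessary in the worst case (Proposition 1).

2. Our procedure evaluates a number of distances between Fréchet means that is exponential in $\nu/\ell$. In the worst case, so must every algorithm that accesses the data only through such distances (Theorem 2). This unconditional bound covers `HOP` started from any Fréchet means of the data, with any penalty, transition constraints and restart rule.

3. Under a standard cryptographic assumption, a gap persists for all polynomial-time algorithms, in an explicit space and with $\ell$ a small power of $\nu$ (Theorem 3). With two states in a Hilbert space, the hypotheses of Theorem 1 allow a polynomial-time solution (Proposition 2).

The lower bounds come from stickiness, the insensitivity of a Fréchet mean to perturbations of its distribution (Hotz et al., 2013). We hide one state in a subspace that no Fréchet mean detects unless most of its weight already lies there. The link between weighted configurations of subspaces and convex functions in nonpositive curvature is classical (Kapovich et al., 2009; Cornut, 2018). The closest computational work is that of Hardt and Moitra (2013), who identify the corresponding threshold for robust subspace recovery. Our counting argument follows the pattern of matroid oracle bounds (Jensen and Korte, 1982), and Chen et al. (2021) relate mixtures of nested subspaces to noisy parities. To our knowledge, the consequences for Fréchet means and the matching exponents are new.

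Section 2 sets out the model, and Section 3 describes the algorithm. Section 4 gives the statistical results and Section 5 the computational lower bounds. All proofs are in the appendices.

## 2 RECURRING STATES WITHIN HADAMARD SPACES

### 2.1 Background on Hadamard Spaces

Throughout, $(\mathcal H,d)$ is a separable Hadamard space, that is, a separable complete CAT(0) space. For a law $P$ with finite second moment, the function $F_P(a)=\int d^2(y,a)P(dy)$ has a unique minimizer $b(P)$, the Fréchet mean. We use three inequalities (Sturm, 2003, Propositions 4.4 and 2.4, Theorem 6.3):

$$F_P(a)\ge F_P(b(P))+d^2(a,b(P)),\tag{1}$$

$$|d^2(y,a)-d^2(y,a')-d^2(y',a)+d^2(y',a')|\le 2\,d(y,y')\,d(a,a'),\tag{2}$$

$$d(b(P),b(P'))\le \mathbb E\,d(Y,Y')\quad\text{for any coupling } Y\sim P,\ Y'\sim P'.\tag{3}$$

The mean $b(P)$ lies in every closed convex set carrying $P$. In particular, if $P$ is carried by a *flat*, an isometric copy of a Euclidean space, then $b(P)$ is the ordinary mean. Since $F_P$ is linear in $P$, a mixture of laws that share a Fréchet mean has that same mean.

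**Example 1.** The space $\mathcal S_k$ of positive definite $k\times k$ matrices is a Hadamard space for the metric $d^2(X,X')=\sum_i\log^2\lambda_i(X'^{-1}X)$ (Bhatia, 2009, Chapter 6). The maps $X\mapsto gXg^\top$ with $g$ invertible are isometries, and the diagonal matrices form a flat. By definition of $d$,

$$e^{-L}X'\preceq X\preceq e^{L}X'\quad\Longrightarrow\quad d(X,X')\le\sqrt k\,L.\tag{4}$$

**Example 2.** Let $E=\mathbb F_q^k$, where $\mathbb F_q$ is a finite field. A basis $e=(e_1,\dots,e_k)$ and a vector $\xi\in\mathbb R^k$ define a *weighted flag*, the decreasing family of subspaces

$$[e,\xi](s)=\operatorname{span}\{e_i:\xi_i\ge s\},\qquad s\in\mathbb R.$$

The dimensions of these subspaces determine $\xi$ up to order. Let $\mathcal F(E)$ be the set of weighted flags. Any two of them can be written in a common basis, and the formula

$$d([e,\xi],[e,\xi'])=\|\xi-\xi'\|_2$$

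is independent of that basis and makes $\mathcal F(E)$ a Hadamard space. This is the vectorial Tits building of $\mathrm{GL}(E)$; see Cornut (2020), or Bridson and Haefliger (1999, Theorems II.3.14 and II.10A.4). Each basis gives a flat. Distances and geodesics are computable by Gaussian elimination.

### 2.2 Model and Problem Statement

Let $P_1,\dots,P_V$ be unknown laws on $\mathcal H$ with Fréchet means $c_1^\star,\dots,c_V^\star$, called the states. An unknown path $p^\star\in\{1,\dots,V\}^T$ generates independent observations $Y_t\sim P_{p^\star(t)}$. A segment is a maximal interval on which $p^\star$ is constant.

**Assumption 1.** *(model structure) Every segment has length at least $\ell$. Every state is occupied at least $\omega T$ times. Distinct states are at distance at least $\Delta>0$.*

**Assumption 2.** *(noise structure) For every $j$, with $Y\sim P_j$, and all $a,a'\in\mathcal H$,*

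$$\mathbb E\,d^2(Y,c_j^\star)\le\sigma^2,\qquad \operatorname{Var}\big[d^2(Y,a)-d^2(Y,a')\big]\le 4\tau^2\max\{d(a,a'),\Delta\}^2.$$

In a Hilbert space, $\sigma^2$ bounds the trace of the covariance and $\tau^2$ its largest eigenvalue. By (2) one can always take $\tau\le\sigma$, and $\tau$ may be much smaller. We set

$$\nu=\sigma^2/\Delta^2 .$$

We measure the error of an estimated path by

$$\operatorname{err}(\hat p)=\min_{\pi}\frac1T\,\#\{t:\hat p(t)\ne\pi(p^\star(t))\},$$

where $\pi$ ranges over permutations of the labels. For $V=2$, every path is both cyclic and epidemic.

### 2.3 Measuring Complexity

For a probability vector $w$ on $\{1,\dots,T\}$, write $b(w)$ for the Fréchet mean of $\sum_t w_t\delta_{Y_t}$. The observations themselves are of this form.

**Definition 1.** *A query is a pair $(w,w')$ of probability vectors, and its answer is $d(b(w),b(w'))$. A query algorithm sees the data only through the answers to its queries. It may be adaptive and randomized, and its other computations are unrestricted.*

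`HOP` is a query algorithm when its initial states are Fréchet means of the data, and one iteration costs $VT$ queries. So are optimal partitioning and binary segmentation with the Fréchet cost, and all methods based on pairwise distances.

## 3 THE RESTARTED METHOD

Our method builds candidate states from a few randomly chosen blocks, hoping that all of them come from one state. Sampling candidates in this way goes back to Inaba et al. (1994). It then assigns blocks to candidates, as in the segmentation step of `HOP`. Since only second moments are assumed, it selects among restarts by a robust homogeneity test.

Given an accuracy $\varepsilon\in(0,1)$, set

$$\gamma=\frac{\varepsilon\omega}{8V^4},\quad h=\max\{1,\lfloor\alpha\ell\rfloor\},\quad m=1+\Big\lfloor\frac{1600V\nu}{\varepsilon h}\Big\rfloor,\quad N=\Big\lceil\Big(\frac4\omega\Big)^m\log\frac{4V}{\varepsilon}\Big\rceil .$$

The constant $\alpha>0$ depends only on $(V,\omega,\varepsilon)$ and is fixed in Appendix A. For a block $I$ of $h$ consecutive times, define

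$$Z_I(a,a')=\frac1h\sum_{t\in I}\frac{d^2(Y_t,a)-d^2(Y_t,a')}{\max\{d(a,a'),\Delta\}} .$$

**Algorithm 1** (restarts with a homogeneity test)

*Require:* the series and the parameters $V,\omega,\ell,\Delta,\nu,\varepsilon$.

1. Cut the series into $B=\lfloor T/h\rfloor$ blocks of length $h$. Label the remaining times arbitrarily.
2. Repeat $N$ times independently: draw $m$ distinct blocks uniformly, and store the Fréchet mean of their observations as a candidate.
3. For each $V$-tuple $(a_1,\dots,a_V)$ of candidates:
   - assign each block $I$ to a class $j$ minimizing $\sum_{t\in I}d^2(Y_t,a_j)$;
   - accept if, for every class and every pair $(a,a')$ of candidates, some interval of length $\Delta/4$ contains $Z_I(a,a')$ for all but at most $2V^2\gamma B$ blocks of the class.
4. Return the first accepted assignment, or any path if there is none.

## 4 STATISTICAL ANALYSIS

### 4.1 Recovery with Unknown States

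**Theorem 1.** *For $V\ge2$, $\omega\in(0,1/V]$ and $\varepsilon\in(0,1)$, there is a constant $C=C(V,\omega,\varepsilon)$ with the following property. Suppose that Assumptions 1 and 2 hold and that*

$$\ell\Delta^2\ge C\tau^2,\qquad T\ge C(1+\nu).\tag{5}$$

*Then Algorithm 1 satisfies $\mathbb P(\operatorname{err}(\hat p)\le\varepsilon)\ge1-\varepsilon$. It uses at most $Te^{C(1+\nu/\ell)}$ queries and $T\log T\,e^{C(1+\nu/\ell)}$ further operations.*

The theorem needs no initial states, dimension bound or reverse variance inequality. The first condition in (5) is the usual requirement for classifying a segment of real Gaussian data with known means. The second cannot be improved, however small $\tau$ is.

**Proposition 1.** *Let $k$ be a multiple of $4$, $\delta\in(0,1]$ and $q\ge100k/\delta^2$. Let $T$ be a multiple of $\ell$ with $40\ell\le T\le 3k/4$. For every estimator on $\mathcal F(\mathbb F_q^k)$, there is a model satisfying Assumptions 1 and 2 with $V=2$, $\omega=1/4$, $\nu=3k$ and $\tau\le\delta\Delta$, for which $\mathbb P(\operatorname{err}(\hat p)>1/4)\ge0.9$.*

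### 4.2 The Hilbert Case

For comparison, we record that no exponential search is needed in linear spaces. The argument is of a standard type (Guédon and Vershynin, 2016; Giraud and Verzelen, 2019).

**Proposition 2.** *If $\mathcal H$ is a Hilbert space and $V=2$, then under the hypotheses of Theorem 1, with $C$ large enough, its error guarantee is attained in randomized polynomial time from the pairwise distances.*

## 5 COMPUTATIONAL LOWER BOUNDS

### 5.1 Algorithms Based on Fréchet Means

**Theorem 2.** *Let $k$ be a positive multiple of $4$ and $\delta\in(0,1]$. Let $T\ge\max\{k,40\ell\}$ be a multiple of $\ell$. Consider either of the following settings.*

*(a) The space is $\mathcal F(\mathbb F_q^k)$ with $q\ge100kT^k/\delta^2$, and queries are answered exactly.*

*(b) The space is the closed ball of radius $M=C_0k^4\delta^{-2}\log T$ around the identity in $\mathcal S_k$, where $C_0$ is an absolute constant. Answers carry adversarial errors of size at most $\delta\Delta$.*

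*In each setting there are two laws, with means at distance $\Delta$, that satisfy Assumption 2 with $\nu=3k$ and $\tau\le\delta\Delta$ and have the following property. For every query algorithm making at most*

$$\frac{1}{12\nu^2}\exp\Big(\frac{\nu}{24\,\ell}\Big)\tag{6}$$

*queries, some path satisfying Assumption 1 with $\omega=1/4$ gives $\mathbb P(\operatorname{err}(\hat p)>1/4)\ge0.9$.*

For small $\delta$ and large $T$, these models satisfy (5). The exponent $\nu/\ell$ in Theorem 1 is therefore optimal up to a constant. Under (5), polynomially many queries suffice when $\ell\gtrsim\nu/\log T$, and in the worst case they do not when $\ell=o(\nu/\log T)$. A single segment of length of order $\nu$ already estimates its own state (Lemma 1). In the worst case, recurrence thus saves efficient query algorithms only a logarithmic factor in segment length.

In setting (a), assigning an observation to the nearest true state is correct with probability at least $1-1/q$ (Lemma 2). All the difficulty lies in obtaining states like those that Kostic et al. (2025, Assumption 3) take as given.

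### 5.2 Arbitrary Polynomial-Time Algorithms

Definition 1 excludes operations such as averaging previously computed means or reading matrix entries. To remove all restrictions on access, we use the decisional form of learning parity with noise (Blum et al., 1993).

**Assumption 3.** *(hardness of noisy parities, with exponent $\kappa\in(0,1)$) Let $s\in\mathbb F_2^n$ be uniform. Consider polynomially many samples $(a,\langle a,s\rangle+e)$, with independent uniform $a\in\mathbb F_2^n$ and independent $e\sim\mathrm{Bernoulli}(n^{-\kappa})$. Every randomized polynomial-time test distinguishes them from uniform vectors with advantage tending to zero.*

Noise of order $n^{-1/2}$ is the regime of the cryptosystem of Alekhnovich (2003).

**Theorem 3.** *Suppose that Assumption 3 holds, and fix an integer $c\ge3$. Set*

$$j=\lceil5\log_2n\rceil,\qquad q=2^j,\qquad \ell=\lfloor n^\kappa/(10j)\rfloor,\qquad T=\ell n^c.$$

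*For large $n$, there is a family of two-state models on $\mathcal F(\mathbb F_q^{n+1})$ satisfying Assumptions 1 and 2 with $\omega=1/4$, $\nu=n(n+1)$ and $\tau/\Delta\to0$. No randomized polynomial-time algorithm, even given explicit descriptions of the observations, attains $\mathbb P(\operatorname{err}(\hat p)\le1/4)\ge0.1$ on the whole family for all large $n$.*

These models satisfy (5) for large $n$, so Algorithm 1 recovers their paths to any fixed accuracy. By Proposition 2, Hilbert-valued models with the same parameters are solved in polynomial time.

## 6 CONCLUSION

Under our variance assumptions, recurring states can be learned in every separable Hadamard space from a series of length of order $1+\nu$. In the worst case, learning them through distances between Fréchet means costs an exponential in $\nu/\ell$. A polynomial-time guarantee for alternating minimization with short segments must therefore use more than nonpositive curvature and these assumptions.

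Two limits should be noted. The matrices in Theorem 2(b) are very ill-conditioned, and that result does not apply to algorithms that read their entries. Theorem 3 allows arbitrary algorithms, but it is conditional and reaches only segment lengths below $\sqrt\nu$.

## A Proofs of the Upper Bounds

We write $F_j=F_{P_j}$. The following lemma is a known stability argument (Shalev-Shwartz et al., 2010; Escande, 2024).

**Lemma 1.** *The Fréchet mean $\hat c$ of $n$ independent draws from $P_j$ satisfies $\mathbb E F_j(\hat c)-F_j(c_j^\star)\le4\sigma^2/n$.*

*Proof.* Let $\hat c'$ be the mean obtained by replacing $Y_1$ with an independent copy $Y_1'$. By (3), $d(\hat c,\hat c')\le d(Y_1,Y_1')/n$. Exchangeability and the minimality of $\hat c$ give $\mathbb E\,d^2(Y_1,\hat c)\le F_j(c_j^\star)$. The quantity to bound is therefore at most

$$\mathbb E[d^2(Y_1',\hat c)-d^2(Y_1,\hat c)]=\tfrac12\mathbb E[d^2(Y_1',\hat c)-d^2(Y_1,\hat c)+d^2(Y_1,\hat c')-d^2(Y_1',\hat c')].$$

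By (2), this is at most $\mathbb E\,d^2(Y_1,Y_1')/n\le4\sigma^2/n$. □

### A.1 Proof of Theorem 1

**Constants.** Since $m\ge1$ and $\log N$ is at most a constant times $m$, there is $C_1=C_1(V,\omega,\varepsilon)$ such that $B\ge C_1m$ implies

$$m\le\gamma B/8,\qquad N^2e^{-\gamma^2B/8}\le\varepsilon/2.\tag{7}$$

Set $\alpha=\min\{\gamma/8,1/(4C_1)\}$. We have $h\ge\alpha\ell/2$ and $B\ge T/(2h)$.

If $h>1$, then $T/h\ge1/\alpha\ge4C_1$. If $h=1$, the bound $T/h\ge4C_1$ follows from (5) for large $C$. Condition (5) also gives $T/4\ge1600C_1V\nu/\varepsilon$. Together these yield $B\ge C_1m$, so (7) holds.

Call a block *pure* if $p^\star$ is constant on it, and let $\mathcal B_j$ be the set of pure blocks in state $j$. If $h=1$, all blocks are pure and no time is left over. Otherwise, at most $T/\ell\le2\alpha B$ blocks are impure and at most $\alpha T$ times are left over. In both cases $|\mathcal B_j|\ge(\omega-3\alpha)B\ge\omega B/2$.

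**Good candidates.** A draw lies entirely in $\mathcal B_j$ with probability at least $((|\mathcal B_j|-m)/B)^m\ge(\omega/4)^m$. Some draw does so except with probability $\varepsilon/(4V)$. Apply Lemma 1 and Markov's inequality to the first such draw, noting that $400\nu/(mh)\le\varepsilon/(4V)$. With probability at least $1-\varepsilon/2$, there are thus candidates $a_1,\dots,a_V$ with

$$F_j(a_j)-F_j(c_j^\star)\le\Delta^2/100 .$$

By (1), $d(a_j,c_j^\star)\le\Delta/10$. For $i\ne j$, put $D_{ij}=d(c_i^\star,c_j^\star)\ge\Delta$. Using (1) again,

$$F_i(a_j)-F_i(a_i)\ge(0.9D_{ij})^2-\Delta^2/100\ge0.8D_{ij}^2,$$

while $\max\{d(a_i,a_j),\Delta\}\le1.2D_{ij}$. Writing $z_i(a,a')=(F_i(a)-F_i(a'))/\max\{d(a,a'),\Delta\}$, we obtain

$$z_i(a_j,a_i)\ge2\Delta/3,\qquad z_j(a_j,a_i)\le-2\Delta/3.\tag{8}$$

**Few bad blocks.** Call a block $I$ *bad* for a pair $(a,a')$ if it is impure, or if $I\in\mathcal B_i$ and $|Z_I(a,a')-z_i(a,a')|>\Delta/8$.

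Fix two of the $N$ draws. Condition on them and on the observations in the at most $2m$ blocks they use. The other pure blocks remain independent. By Chebyshev's inequality, each is bad with probability at most

$$\frac{256\tau^2}{h\Delta^2}\le\frac{512\tau^2}{\alpha\ell\Delta^2}\le\frac\gamma4$$

for large $C$. By Hoeffding's inequality, at most $\gamma B/2$ of them are bad, except with probability $e^{-\gamma^2B/8}$. The used and impure blocks number at most $2m+2\alpha B\le\gamma B/2$. By (7), with probability at least $1-\varepsilon/2$, every pair of candidates has at most $\gamma B$ bad blocks. We now work on this event and on the event that good candidates exist.

**Some tuple is accepted.** Consider $(a_1,\dots,a_V)$. By (8), a block that is bad for none of the pairs $(a_j,a_i)$ is assigned to its true state. Class $i$ therefore contains at most $V^2\gamma B$ blocks outside $\mathcal B_i$. For any pair $(a,a')$, all but at most $(V^2+1)\gamma B$ blocks of this class have $Z_I(a,a')$ within $\Delta/8$ of $z_i(a,a')$. The tuple is accepted.

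**Every accepted tuple is accurate.** Say that a class is *heavy* for state $i$ if it contains more than $3V^2\gamma B$ blocks of $\mathcal B_i$. Suppose that a class of an accepted assignment is heavy for two states $i\ne j$. For the pair $(a_j,a_i)$, its test interval then contains the value of a non-bad block from each of $\mathcal B_i$ and $\mathcal B_j$. By (8), these values differ by at least $4\Delta/3-\Delta/4>\Delta/4$, a contradiction.

Each class is thus heavy for at most one state. Each state has a heavy class, because $\omega B/2>3V^3\gamma B$. Heaviness therefore defines a bijection between classes and states, which mislabels at most $3V^4\gamma B$ pure blocks. Hence $\operatorname{err}(\hat p)\le3V^4\gamma+3\alpha\le\varepsilon$.

**Cost.** The algorithm makes at most $NT+N^2$ queries. Each test is done by sorting, so there are $O(VN^{V+2}T\log T)$ further operations. Finally, $h\ge\alpha\ell/2$ gives $\log N=O(1+\nu/\ell)$. □

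### A.2 Proof of Proposition 2

Use the same blocks, and put $g=c_2^\star-c_1^\star$. The average over block $I$ is $c_1^\star+\theta_Ig+\xi_I$, where $\theta_I$ is the fraction of the block in state 2 and the $\xi_I$ are independent and centered. Define

$$R=\sup_{\|u\|\le1}\frac1B\sum_I|\langle u,\xi_I\rangle|.$$

Symmetrization and the contraction principle give $\mathbb ER\le\tau/\sqrt h+2\sigma/\sqrt{Bh}$. For large $C$, we thus have $R\le\varepsilon\omega\Delta/32$ with probability at least $1-\varepsilon/2$.

Subtracting the overall average from the block averages gives vectors $x_I=(\theta_I-\bar\theta)g+\xi_I-\bar\xi$, whose Gram matrix is determined by the pairwise distances. For unit $u$, put $\Psi(u)=B^{-1}\sum_I|\langle u,x_I\rangle|$. Then

$$\big|\Psi(u)-\beta|\langle u,g\rangle|\big|\le2R,\qquad\text{where }\ \beta=\frac1B\sum_I|\theta_I-\bar\theta|\ge\frac\omega2 .$$

We have $\max_u\Psi(u)=\max_{s\in\{\pm1\}^B}\|B^{-1}\sum_Is_Ix_I\|$. Semidefinite rounding maximizes a positive semidefinite quadratic form over signs within a factor $2/\pi$ in expectation (Nesterov, 1998). Repeating it gives, with probability at least $1-\varepsilon/2$, signs that attain half the maximal norm. The direction $\hat u$ of the resulting sum satisfies $\Psi(\hat u)\ge\frac12\max\Psi$. Hence

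$$|\langle\hat u,g\rangle|\ge\|g\|/2-3R/\beta\ge\Delta/4.$$

Label each block by the sign of $\langle\hat u,x_I\rangle$. Pure blocks have $|\theta_I-\bar\theta|\ge\omega/2$. Up to a global swap, a pure block is therefore mislabeled only if $|\langle\hat u,\xi_I-\bar\xi\rangle|\ge\omega\Delta/8$. This concerns a fraction at most $16R/(\omega\Delta)\le\varepsilon/2$ of the blocks. Impure blocks and leftover times add at most $3\alpha\le\varepsilon/2$. □

## B Proofs of the Unconditional Lower Bounds

### B.1 The Laws and the Random Path

For nonzero $v\in E=\mathbb F_q^k$, let $y(v)=[e,(1,0,\dots,0)]$, where $e$ is any basis with $e_1=v$. For a subspace $W$ of dimension $r\ge1$, let $P_W$ be the law of $y(v)$ with $v$ uniform on $W\setminus\{0\}$. Let

$$c_W=[e,(1/r,\dots,1/r,0,\dots,0)],$$

where $e_1,\dots,e_r$ span $W$. Neither $y(v)$ nor $c_W$ depends on the choice of basis.

**Lemma 2.** *The Fréchet mean of $P_W$ is $c_W$, and $d^2(c_W,c_E)=1/r-1/k$. Assumption 2 holds for $P_W$ with $\sigma^2=1$ and $\tau^2=4/q$. If $r<k$, then $y(v)$ is closer to $c_W$ than to $c_E$ exactly when $v\in W$.*

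*Proof.* For a basis $e_1,\dots,e_r$ of $W$, the points $y(e_i)$ are coordinate vectors of a flat, so their mean is $c_W$. Averaging their uniform law over a uniformly random basis of $W$ gives $P_W$. Hence $b(P_W)=c_W$.

Computing in common bases gives the value of $d^2(c_W,c_E)$. It also shows that $d^2(y(v),c_W)$ equals $1-1/r$ for $v\in W$ and $1+1/r$ otherwise. This proves the claims about $\sigma$ and the nearest state.

For a flag $a=[e,\xi]$, let $n_a(v)=\max\{s:v\in a(s)\}$. A basis common to $a$ and $y(v)$ contains a multiple of $v$, so

$$d^2(y(v),a)=1+\|\xi\|^2-2n_a(v).$$

On $W\setminus\{0\}$, the function $n_a$ equals its minimum outside a proper subspace of $W$, and that subspace has probability at most $1/q$. Thus $d^2(Y,a)-d^2(Y,a')$ is constant outside an event of probability at most $2/q$. The points $y(v)$ are at mutual distance at most $\sqrt2$, so by (2) its oscillation is at most $2\sqrt2\,d(a,a')$. Its variance is therefore at most $16d^2(a,a')/q$. □

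For Proposition 1 and Theorem 2(a), take $r=3k/4$, $P_1=P_E$ and $P_2=P_W$. Then $\Delta^2=1/(3k)$, $\nu=3k$ and $\tau\le\delta\Delta$. Write $Y_t=y(v_t)$.

Draw $p^\star$ by giving independent uniform labels to the $T/\ell\ge40$ consecutive intervals of length $\ell$. Let $A=\{t:p^\star(t)=2\}$. Hoeffding's inequality gives, for any fixed path $p$,

$$\mathbb P(\text{some state occurs fewer than } T/4\text{ times})\le2e^{-5},\qquad\mathbb P(\operatorname{err}(p)\le1/4)\le2e^{-5}.\tag{9}$$

Call $u\in[0,1]^T$ a *test vector* if $\sum_tu_t=k$. Call it *revealing* if $\sum_{t\in A}u_t>3k/4$. The sums of $u$ over the intervals are at most $\ell$, so their squares add up to at most $k\ell$. For each fixed test vector, Hoeffding's inequality gives

$$\mathbb P(u\text{ is revealing})\le e^{-k/(8\ell)}.\tag{10}$$

### B.2 Proof of Proposition 1

Draw $W$ uniformly among subspaces of dimension $r$. Given the path, the law of $(v_1,\dots,v_T)$ is invariant under $\mathrm{GL}(E)$. Since $T\le r$, the vectors are linearly independent with probability at least $1-T/q\ge0.99$.

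The group acts transitively on independent $T$-tuples. Conditionally on independence, the law of the data therefore does not depend on the path. So the data can be coupled, with failure probability at most $0.01$, to data independent of $p^\star$.

By (9), with probability at least $0.99-4e^{-5}>0.9$, Assumption 1 holds and the error exceeds $1/4$. Some subspace $W$ and some path satisfying Assumption 1 attain this bound. □

### B.3 Answers That Ignore the Data

From now on $T\ge k$. We assign to each query a number that does not depend on the data.

Given a probability vector $w$, let $\lambda\ge0$ be the largest solution of $\sum_t\min\{w_t,\lambda\}=k\lambda$. Set

$$J=\{t:w_t>\lambda\},\qquad x_t=\max\{w_t,\lambda\}.$$

If $\lambda>0$, let $u_t=\min\{w_t/\lambda,1\}$. If $\lambda=0$, then $|J|<k$, and we let $u$ be the indicator of the lexicographically first $k$-set containing $J$. In both cases $u$ is a test vector, $u=1$ on $J$, $|J|\le k$, and

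$$w=\lambda u+(w-\lambda)_+.\tag{11}$$

Define $x'$ and $u'$ from $w'$ in the same way. For $s\in\mathbb R$, let $S(s)$ index the $k$ largest of the numbers $\max\{x_t,s+x_t'\}$, with ties broken by index. Let $\psi(s)$ be their sum. The function $\psi$ is convex and piecewise linear, with integer slopes increasing from $0$ to $k$. There are thus unique $s_1\ge\dots\ge s_k$ such that

$$\psi(s)=\text{const}+\sum_{i=1}^k\max\{s_i,s\}.\tag{12}$$

Define $D(w,w')=(\sum_is_i^2)^{1/2}$.

The test vectors *of the query* are $u$, $u'$ and the indicators of the sets $S(s)$. Each of $x$ and $x'$ takes at most $k+1$ values, and $S(s)$ can change only when $s$ equals a difference of such values. A query therefore has at most $2(k+1)^2+3\le4k^2$ test vectors. Call the query *silent* if none of them is revealing.

Call a $k$-set $S$ *admissible* if $|S\cap A|\le r$.

**Lemma 3.** *If $u$ is not revealing, then $w$ is a convex combination of probability vectors $w^S=(x_t\mathbf 1_{t\in S})_t$, where the sets $S$ are admissible and contain $J$.*

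*Proof.* The vector $u$ lies in the polytope

$$\Big\{z\in[0,1]^T:\ \sum_tz_t=k,\ \sum_{t\in A}z_t\le r\Big\}.$$

The two sums run over nested sets, so the constraint matrix is totally unimodular. The vertices are thus indicators of admissible sets, and we may write $u=\sum_S\alpha_S\mathbf 1_S$ as a convex combination. Every $S$ with $\alpha_S>0$ contains $J$, since $u=1$ there. For such $S$, we have $w^S=\lambda\mathbf 1_S+(w-\lambda)_+$. By (11), each $w^S$ has total mass one and $\sum_S\alpha_Sw^S=w$. □

### B.4 Proof of Theorem 2(a)

Let $\mathcal G$ be the event that $v_S=(v_t)_{t\in S}$ is a basis for every admissible $S$. Given $A$, expose the vectors of $S\cap A$ first and then the others. Each falls in the span of its predecessors with probability at most $1/q$. Hence $\mathbb P(\mathcal G)\ge1-kT^k/q\ge0.99$.

**Lemma 4.** *On $\mathcal G$, every silent query has answer $D(w,w')$.*

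*Proof.* For $z\in\mathbb R^T$, let $\langle z\rangle(\rho)=\operatorname{span}\{v_t:z_t\ge\rho\}$.

For each set $S$ in Lemma 3, the observations indexed by $S$ are the coordinate vectors of a flat. Therefore $b(w^S)=[v_S,x_S]$. This flag equals $\langle x\rangle$: both give $E$ for $\rho\le\lambda$, and for $\rho>\lambda$ only indices in $J\subset S$ contribute. All the $w^S$ thus share one mean, and $b(w)=\langle x\rangle$. Likewise $b(w')=\langle x'\rangle$.

Write these two flags as $[e,\xi]$ and $[e,\xi']$ in a common basis. Fix $s$ and set $z_t=\max\{x_t,s+x_t'\}$. Then

$$\langle z\rangle(\rho)=\langle x\rangle(\rho)+\langle x'\rangle(\rho-s)=\operatorname{span}\{e_i:\max\{\xi_i,s+\xi_i'\}\ge\rho\}.$$

The set $S(s)$ is admissible, so it indexes a basis, and $\langle z\rangle=[v_{S(s)},z_{S(s)}]$. Summing the coordinates in these two representations gives

$$\psi(s)=\sum_i\max\{\xi_i,s+\xi_i'\}=\sum_i\xi_i'+\sum_i\max\{\xi_i-\xi_i',s\}.$$

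By (12), the numbers $s_i$ are the $\xi_i-\xi_i'$ up to order. Hence $D(w,w')=\|\xi-\xi'\|$. □

Fix the random seed of an algorithm and run it with the answers $D(w,w')$, stopping it if it would exceed the budget (6). This produces a list of queries and an output that depend neither on the path nor on the data. By (10), and since $\nu=3k$, all these queries are silent except with probability at most

$$4k^2\cdot\frac{e^{k/(8\ell)}}{108k^2}\cdot e^{-k/(8\ell)}=\frac1{27}.$$

If they are all silent and $\mathcal G$ holds, Lemma 4 shows by induction that the real run coincides with this one. By (9), with probability at least $1-1/27-0.01-4e^{-5}>0.9$, Assumption 1 holds and the error exceeds $1/4$. Averaging over the seed and then selecting a path proves the claim. □

### B.5 Proof of Theorem 2(b)

The ball is closed and convex, so Fréchet means may be computed in $\mathcal S_k$. In this subsection, $I$ denotes the identity matrix.

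**The laws.** For a unit vector $v\in\mathbb R^k$, set

$$y(v)=\exp(Mvv^\top)=I+(e^M-1)vv^\top .$$

Let $v$ be uniform on the unit sphere of $\mathbb R^k$ in state 1, and on that of a subspace $W$ of dimension $r=3k/4$ in state 2. Orthonormal vectors give commuting matrices, which lie in a flat. Averaging over orthonormal bases, as in Lemma 2, shows that the states are $e^{M/k}I$ and $\exp(M\Pi_W/r)$, where $\Pi_W$ is the orthogonal projector. We may therefore take $\Delta^2=M^2/(3k)$ and $\sigma^2=M^2$, so that $\nu=3k$.

To bound $\tau$, fix $a$ in the ball and use an orthonormal basis in which it is diagonal. Let $v,v'$ be independent draws from the same state. Put $g=\operatorname{diag}(v_i'/v_i)$, with the convention $0/0=1$, and $\Gamma=\max_i|\log g_{ii}^2|$. Then

$$g\,y(v)\,g=g^2+(e^M-1)v'v'^\top .$$

By (4), both $d(g\,y(v)\,g,y(v'))$ and $d(gag,a)$ are at most $\sqrt k\,\Gamma$. Since $g$ acts by an isometry,

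$$|d(y(v),a)-d(y(v'),a)|\le2\sqrt k\,\Gamma .$$

Each $v_i^2$ is either identically zero or a fixed multiple of a beta variable with first parameter $1/2$. The logarithm of such a variable has variance at most $\pi^2/2$. Thus $\mathbb E\Gamma^2\le\pi^2k$ and $\operatorname{Var}d(Y,a)\le20k^2$. Distances in the ball are at most $2M$, so

$$\operatorname{Var}[d^2(Y,a)-d^2(Y,a')]\le1280k^2M^2=3840k^3\Delta^2 .$$

We may take $\tau^2=960k^3$, which is at most $\delta^2\Delta^2$ for large $C_0$.

**General position.** Draw the path as before and expose an admissible set in the order used in Section B.4. Each new vector is uniform on a sphere that contains a unit vector orthogonal to its predecessors. Its distance to their span is therefore below $\zeta$ with probability at most $\sqrt k\,\zeta$.

Take $\zeta=(100k^{3/2}T^k)^{-1}$. With probability at least $0.99$, every admissible $S$ has $|\det v_S|\ge\zeta^k$. Call this event $\mathcal G$. The matrix $G_S=\sum_{t\in S}v_tv_t^\top$ has determinant $(\det v_S)^2$ and eigenvalues at most $k$. We can thus choose $L=O(k^2\log T)$ such that, on $\mathcal G$ and for all admissible $S$,

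$$(\det v_S)^2\ge e^{-L},\qquad(2T)^k\le e^L,\qquad2Te^{-L}I\preceq G_S\preceq e^LI.\tag{13}$$

Put $\eta=\sqrt k\,L$, so that $\eta\le M$ for large $C_0$. We now fix a silent query and work on $\mathcal G$.

**The means.** Define $X=\sum_te^{Mx_t}v_tv_t^\top$, and define $X'$ from $x'$ in the same way. For $S$ as in Lemma 3, the map

$$\iota_S(\xi)=\sum_{t\in S}e^{M\xi_t}v_tv_t^\top$$

parametrizes a flat and multiplies distances by $M$. It sends the $t$-th coordinate vector to $G_S+(e^M-1)v_tv_t^\top$, which is within $\eta$ of $Y_t$ by (4) and (13). By (3), $d(b(w^S),\iota_S(x_S))\le\eta$.

Since $x_t=\lambda$ outside $S$ and $\iota_S(x_S)\succeq e^{M\lambda}G_S$,

$$\iota_S(x_S)\preceq X\preceq\iota_S(x_S)+Te^{M\lambda}I\preceq e^L\iota_S(x_S).$$

Hence $d(b(w^S),X)\le2\eta$.

Write $F_w=\sum_tw_td^2(Y_t,\cdot)$. We have $\min F_{w^S}\le F_{w^S}(I)=M^2$, so the triangle inequality gives $F_{w^S}(X)\le\min F_{w^S}+8\eta M$. Averaging over $S$ gives $F_w(X)\le\min F_w+8\eta M$. By (1),

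$$d(b(w),X)\le\sqrt{8\eta M},\qquad\text{and likewise}\qquad d(b(w'),X')\le\sqrt{8\eta M}.\tag{14}$$

**The distance.** Let $e^{M\mu_1}\ge\dots\ge e^{M\mu_k}$ be the eigenvalues of $X'^{-1}X$. The Cauchy–Binet formula gives

$$\det X'\prod_i(e^{M\mu_i}+e^{Ms})=\det(X+e^{Ms}X')=\sum_{|S|=k}(\det v_S)^2\prod_{t\in S}\big(e^{Mx_t}+e^{M(s+x_t')}\big).$$

Since $S(s)$ is admissible, (13) shows that the logarithm of the right side is within $L$ of $M\psi(s)$. The logarithm of the left side is within $k\log2\le L$ of $\log\det X'+M\sum_i\max\{\mu_i,s\}$.

By (12), the function $\sum_i\max\{\mu_i,s\}-\sum_i\max\{s_i,s\}$ is therefore within $2L/M$ of a constant. It vanishes for large $s$, so its absolute value is at most $4L/M$. Now

$$\mu_1+\dots+\mu_j=\inf_s\Big[\sum_i\max\{\mu_i,s\}-(k-j)s\Big],$$

and the same identity holds for the $s_i$. Hence $|\mu_i-s_i|\le8L/M$ for all $i$, and $|d(X,X')-MD(w,w')|\le8\eta$. Combining this with (14) gives, for large $C_0$,

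$$|d(b(w),b(w'))-MD(w,w')|\le14\sqrt{\eta M}\le\delta\Delta .$$

Let the adversary answer $MD(w,w')$ whenever this is within $\delta\Delta$ of the truth, and answer exactly otherwise. On $\mathcal G$, silent queries then receive answers that ignore the data. The final paragraph of Section B.4 applies with $MD$ in place of $D$. □

## C Proof of Theorem 3

Let $E=\mathbb F_q^{n+1}$. The family consists of the laws $P_1=P_E$ and $P_2=P_W$, for all hyperplanes $W$, together with all paths satisfying Assumption 1 with $\omega=1/4$. The observation $y(v_t)$ is described by the vector $v_t$. By Lemma 2, $\nu=n(n+1)$ and $\tau^2/\Delta^2=4n(n+1)/q\to0$.

Suppose that a polynomial-time algorithm succeeds on this family. We build a test that contradicts Assumption 3.

**From samples to a block.** Put $m=j\ell$. Stack $m$ samples as the rows of a binary matrix, and multiply it on the left by a uniform $U\in\mathrm{GL}_m(\mathbb F_2)$. Split the rows into $\ell$ groups of $j$. Using a fixed basis of $\mathbb F_q$ over $\mathbb F_2$, read each group as one vector of $E$. Uniform samples give $\ell$ independent uniform vectors of $E$.

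For noisy parities, the stacked matrix is $(G,Gs+e)$ with $G$ uniform, and it becomes $(UG,UGs+Ue)$. The matrix $UG$ is uniform and independent of $(U,e)$. The vector $Ue$ is zero if $e=0$, and uniform among nonzero vectors otherwise. Its law is therefore a mixture of the uniform law on $\mathbb F_2^m$ and the point mass at zero. For large $n$, the uniform component has weight

$$\pi=\frac{1-(1-n^{-\kappa})^m}{1-2^{-m}}\le0.11 .$$

With probability $\pi$, the block thus consists of independent uniform vectors of $E$. Otherwise, it consists of independent uniform vectors of the hyperplane

$$W=\{(a,\langle a,s\rangle):a\in\mathbb F_q^n\}.$$

**The test.** Mark each of $n^c$ blocks independently with probability $1/2$. Fill the marked blocks with fresh uniform vectors, and the others by the construction above. A zero vector appears with probability at most $Tq^{-n}=o(1)$, in which case the test answers arbitrarily.

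Let $p^0$ be the path equal to 1 on marked blocks and 2 elsewhere. Run the algorithm. Declare "noisy parities" if its output, possibly after swapping the labels, differs from $p^0$ at no more than $0.31T$ times.

If the samples are uniform, the output is independent of the marks. By Hoeffding's inequality, the declaration has probability $o(1)$.

If the samples are noisy parities, the data follow our model, up to total variation $o(1)$, with a random path $p^\star$. This path is obtained from $p^0$ by switching each unmarked block to state 1 independently with probability $\pi$. With probability $1-o(1)$, it satisfies Assumption 1 and differs from $p^0$ at no more than $0.06T$ times. The algorithm then has error at most $1/4$ with probability at least $0.1$, so the declaration has probability at least $0.1-o(1)$.

The test runs in polynomial time and has advantage at least $0.1-o(1)$. This contradicts Assumption 3. □
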